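# A Shorter Proof of the Ranking Guarantee for Sensitivity Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to see which features a trained classifier depends on is to flip each feature and measure the accuracy lost. Recursive Feature Elimination by Sensitivity Testing (RFEST) ranks features in this way. Its guarantee is that a sufficiently accurate classifier and a sample of polynomial size place every relevant feature above every irrelevant one, with high probability. We prove this guarantee from first principles, without quoting a concentration inequality. For parity functions, a count of error patterns suffices. For general Boolean functions under product distributions, we exhibit two sums whose product is at least 1 whenever the ranking fails, and apply the Cauchy–Schwarz inequality once. This second argument covers both cases and slightly improves the original sample size. Its exponential rate is optimal for parity.

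## 1. Introduction

Non-linear classifiers are hard to inspect, so their users often settle for a ranking of the input features. Well-known rankings come from permuting a feature in the input to a random forest (Breiman, 2001) and from removing a feature from a support vector machine (Guyon et al., 2002). RFEST (Anonymous, n.d.) instead flips a binary feature, as a learner with membership queries would (e.g., Bshouty et al., 1992), and lets the trained model answer the query.

The main theorem of the RFEST paper, its Theorem 3.1, concerns parity targets under the uniform distribution. It says that any model with error below $1/2$ gives a correct ranking with high probability. Theorem 1.1 of that paper's supplement extends this to other targets and to product distributions. The only earlier proof we know of is the one in the supplement, which rests on Hoeffding's inequality.

This note gives simpler proofs of both statements. We first treat parity by counting. We then treat the general theorem by comparing relevant and irrelevant features directly, without showing that any single score is close to its mean. The second proof does not use the first and implies both theorems. Neither proof adds a hypothesis or needs a larger sample than the original.

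## 2. Background

### 2.1. Feature Ranking and Influence

Let $f,M:\{0,1\}^n\to\{0,1\}$ be a target concept and a trained model. Let $\mathcal D$ be a product distribution in which feature $j$ equals 1 with probability $q_j\in(0,1)$. The *error* of $M$ is $\Pr_{x\sim\mathcal D}[M(x)\ne f(x)]$. We write $x_{\neg j}$ for $x$ with feature $j$ flipped, and put

$$\rho=\max_j\max\Big\{\frac{q_j}{1-q_j},\frac{1-q_j}{q_j}\Big\}.$$

A flip changes one factor of $\mathcal D(x)$, so $\mathcal D(x_{\neg j})\le\rho\,\mathcal D(x)$.

The *influence* of feature $j$ is $I_j=\Pr[f(x_{\neg j})\ne f(x)]$. The feature is *relevant* if $f$ depends on it, that is, if $I_j>0$. Let $k$ be the number of relevant features and $I_{\min}$ their least influence. We assume $0<k<n$, since otherwise there is nothing to separate. For parity under the uniform distribution, $\rho=I_{\min}=1$.

It is well known that influences are stable under approximation. Alon & Weinstein (2012, Proposition 2.5) use this fact to locate the influential variables of a corrupted function. Among other studies of feature importance, Lee et al. (2018) apply hypothesis tests to perturbation scores, and Karakulev & Singh (2026) bound the effect of prediction error on variance-based importance measures. These works do not address the RFEST guarantee itself.

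### 2.2. Tail Bounds and the Original Proof

The RFEST paper bounds the probability that $M(x_{\neg j})\neq f(x)$, with one analysis for relevant features and another for irrelevant ones. It then places a threshold at $I_{\min}/2$, applies the upper and lower tail bounds of Hoeffding (1963) to keep each empirical frequency on its own side, and takes a union bound. The usual proof of those tail bounds computes a generating function (Chernoff, 1952), optimizes its argument, and estimates the result by calculus. Mulzer (2018) surveys this and other proofs.

The devices we use are also classical. The count in Section 3 is the textbook analysis of a majority vote (Sipser, 2013), and the fact that a flipped uniform point is still uniform is familiar from the self-correction of linear functions (Blum et al., 1993). Section 4 keeps the generating function from Chernoff's method. Bounding an error indicator by a square root, or another fractional power of a sum, is standard in coding theory, where it is associated with Bhattacharyya (1943) and Gallager (1965). Our contribution is to apply these devices to the ranking problem, and in particular the pairing in (3), which removes the threshold, the optimization and the calculus.

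## 3. The RFEST Ranking

Fix $M$, and draw $t\ge1$ examples independently from $\mathcal D$, independently of the training of $M$. Label them by $f$. The score $\tilde R(j)$ is the accuracy of $M$ on this sample minus its accuracy after feature $j$ is flipped in every example, with the labels left as they were. Counting repeated examples with multiplicity, let

$$N_j=\#\{\text{examples }x:\ M(x_{\neg j})\ne f(x)\}.$$

If $M$ makes $N_0$ mistakes on the original sample, then

$$\tilde R(j)=(N_j-N_0)/t. \tag{1}$$

We say that the ranking *fails* unless every relevant feature scores strictly higher than every irrelevant one. By (1), failure means that $N_i\le N_j$ for some relevant $i$ and some irrelevant $j$.

**Theorem 3.1.** *Let $f$ be the parity of a subset of the features, let $\mathcal D$ be uniform, and let $M$ have error $\epsilon<1/2$. For every $0<\delta<1$, the ranking fails with probability at most $\delta$ whenever*

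$$t\ge\frac{\ln(n/\delta)}{2(\frac12-\epsilon)^2}.$$

*Proof.* Let $W_j$ count the examples $x$ with $M(x_{\neg j})\ne f(x_{\neg j})$. Then $N_j=W_j$ for irrelevant $j$ and $N_j=t-W_j$ for relevant $j$. So failure requires $W_j\ge t/2$ for some $j$.

For fixed $j$, the flipped examples are independent and uniform. A given pattern of $w\ge t/2$ mistakes on them therefore has probability $\epsilon^w(1-\epsilon)^{t-w}\le(\epsilon(1-\epsilon))^{t/2}$. There are $n$ features and at most $2^t$ patterns, so the failure probability is at most

$$n\,2^t(\epsilon(1-\epsilon))^{t/2}=n\big(1-(1-2\epsilon)^2\big)^{t/2}\le n\,e^{-2t(\frac12-\epsilon)^2}\le\delta.\qquad\square$$

## 4. Generalization of Theorem 3.1

For a general target, flipping a relevant feature changes the label only part of the time, so a majority vote no longer decides relevance. We compare the two groups of features with each other instead.

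**Theorem 4.1.** *Let $f$ be any Boolean target and $\mathcal D$ a product distribution. Suppose that $M$ has error at most $\epsilon$ and that $\gamma=I_{\min}-2\rho\epsilon>0$. Then*

$$\Pr[\text{the ranking fails}]\le\sqrt{k(n-k)}\,(1-\gamma^2)^{t/2}.$$

*In particular, for every $0<\delta<1$, this probability is at most $\delta$ whenever*

$$t\ge\frac{\ln(n/(2\delta))}{2(\frac12I_{\min}-\rho\epsilon)^2}.$$

*Proof.* We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by letting $\epsilon\downarrow0$ in the first bound. Put $a=I_{\min}-\rho\epsilon$ and $b=\rho\epsilon$, so that $a-b=\gamma$.

Let $p_j=\Pr[M(x_{\neg j})\ne f(x)]$. Replacing $M$ by $f$ turns $p_j$ into $I_j$, so

$$|p_j-I_j|\le\Pr[M(x_{\neg j})\ne f(x_{\neg j})]=\sum_{y:\,M(y)\ne f(y)}\mathcal D(y_{\neg j})\le\rho\epsilon. \tag{2}$$

Hence $p_i\ge a$ for relevant $i$, and $p_j\le b$ for irrelevant $j$. Define

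$$U=\sum_{i\text{ relevant}}(b/a)^{N_i},\qquad V=\sum_{j\text{ irrelevant}}(a/b)^{N_j}. \tag{3}$$

The examples are independent, so $\mathbb E\,z^{N_j}=(1-p_j+p_jz)^t$ for $z>0$. Thus

$$\mathbb E\,U=\sum_{i\text{ relevant}}\Big(1-\frac{p_i}{a}\gamma\Big)^t\le k(1-\gamma)^t,\qquad
\mathbb E\,V=\sum_{j\text{ irrelevant}}\Big(1+\frac{p_j}{b}\gamma\Big)^t\le(n-k)(1+\gamma)^t.$$

If $N_i\le N_j$ for a relevant $i$ and an irrelevant $j$, then $UV\ge(a/b)^{N_j-N_i}\ge1$. By Cauchy–Schwarz,

$$\Pr[\text{the ranking fails}]\le\mathbb E\sqrt{UV}\le\sqrt{\mathbb E\,U\cdot\mathbb E\,V}\le\sqrt{k(n-k)}\,(1-\gamma^2)^{t/2}.$$

The right side is at most $\frac n2e^{-\gamma^2t/2}$, which gives the stated sample size. $\square$

Taking $\rho=I_{\min}=1$ gives Theorem 3.1 again. The sample size in the original proof is the one in Theorem 4.1 with $\ln(n/\delta)$ in place of $\ln(n/(2\delta))$. We therefore recover its explicit bound as well as the polynomial dependence in its statement.

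The supplement of the RFEST paper prints its hypothesis as $2\rho\epsilon\le I_{\min}$. Strict inequality is intended: its proof assumes it, and its sample size is undefined at equality. Strictness is also necessary. Take $f=x_1\wedge x_2$ on three uniform features and $M\equiv0$. Then $\epsilon=1/4$ and $I_{\min}=1/2$, and every score is zero on every sample.

The base $1-\gamma^2$ cannot be lowered, even for parity. Let $f$ be a parity under the uniform distribution, with feature 1 relevant and feature 2 irrelevant. Let $M$ err exactly on an event of probability $\epsilon\in(0,1/2)$ determined by the remaining features. Then $N_2$ is binomial with parameters $t$ and $\epsilon$, and $N_1=t-N_2$. For even $t$, these two features tie with probability

$$\binom t{t/2}(\epsilon(1-\epsilon))^{t/2}\ge\frac{(4\epsilon(1-\epsilon))^{t/2}}{t+1}=\frac{(1-\gamma^2)^{t/2}}{t+1}.$$

## 5. Discussion & Conclusion

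The proof of Theorem 4.1 is simpler than the original in two places. The smaller change is inequality (2). It gives the same two bounds on the means as the RFEST paper, by the same change of measure, but in one line and without a case analysis.

The main change is the passage from means to samples. The original proof controls each score against a fixed threshold, and for this it needs both tails of Hoeffding's inequality. Our proof needs only the generating function with which the usual proof of that inequality begins. At the reciprocal points $b/a$ and $a/b$, it gives factors of at most $1-\gamma$ and $1+\gamma$ per example, and the decay comes from $(1-\gamma)(1+\gamma)<1$. Although $U$ and $V$ are computed from the same sample, Cauchy–Schwarz requires no information about their dependence. The resulting failure bound, $\sqrt{k(n-k)}\,(1-\gamma^2)^{t/2}$, is always smaller than the original $n\,e^{-\gamma^2t/2}$.

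Like the original theorems, ours concern one round of ranking, scored by accuracy on a fresh sample. They make no claim about the AUC-based score used in the RFEST experiments.

## References

Alon, N. and Weinstein, A. Local correction with constant error rate. arXiv:1210.5677, 2012.

Anonymous. Recursive feature elimination by sensitivity testing. Manuscript submitted to ICML, with supplementary material, n.d. Theorem numbers refer to this manuscript. A paper of the same title by N. S. Escanilla, L. Hellerstein, R. Kleiman, Z. Kuang, J. D. Shull and D. Page appeared in *Proceedings of IEEE ICMLA*, 2018.

Bhattacharyya, A. On a measure of divergence between two statistical populations defined by their probability distributions. *Bulletin of the Calcutta Mathematical Society*, 35:99–109, 1943.

Blum, M., Luby, M., and Rubinfeld, R. Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47(3):549–595, 1993.

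Breiman, L. Random forests. *Machine Learning*, 45(1):5–32, 2001.

Bshouty, N. H., Hancock, T. R., and Hellerstein, L. Learning Boolean read-once formulas with arbitrary symmetric and constant fan-in gates. In *Proceedings of COLT*, pp. 1–15, 1992.

Chernoff, H. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

Gallager, R. G. A simple derivation of the coding theorem and some applications. *IEEE Transactions on Information Theory*, 11(1):3–18, 1965.

Guyon, I., Weston, J., Barnhill, S., and Vapnik, V. Gene selection for cancer classification using support vector machines. *Machine Learning*, 46(1):389–422, 2002.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Karakulev, A. and Singh, P. When does learning to predict imply learning to explain? Sharp guarantees for global feature importance. arXiv:2612.43029, 2026.

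Lee, K., Sood, A., and Craven, M. Understanding learned models by identifying important features at the right resolution. arXiv:1811.07279, 2018.

Mulzer, W. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.

Sipser, M. *Introduction to the Theory of Computation*, 3rd edition, Section 10.2. Cengage Learning, 2013.
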